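\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{model}{Model}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Cumulant mirrors and the detectability of changepoints\\ in network time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network time series has a changepoint of order $k$ when the law of the $k$th differences of its latent positions changes. We ask which of these changes can be seen in the networks. We consider a growing number $m$ of random dot product graphs on $n$ vertices, with edge probabilities of order $\rho\ge(\log n)/n$ and bounded away from one. The initial latent position has a nonsingular covariance. The $k$th differences are bounded, independent of the initial position, and of scale $\delta$, where $m^{-k}(n\rho)^{-1/2}\ll\delta\le m^{-k}$. Put $s=\min\{1,\delta^2n\rho\}$, and let $j$ be the order of the first cumulant that changes. When the differences are independent over time, we prove for every fixed pair of laws that the changepoint can be consistently detected, or localized, if and only if $nm\,s^{(j-1)/(2k)}\to\infty$. Under arbitrary dependence over time, $nm\,s^{j}\to\infty$ is sufficient, and for $j\ge2$ it is necessary in the worst case. Both thresholds are attained by finding changes of slope in a Euclidean curve that we call the cumulant mirror. The first lower bound follows from an invariance principle in total variation that also covers discrete laws. For dense networks driven by scalar random walks with steps of order $1/m$, it follows that the distances behind the usual Euclidean mirror register every detectable changepoint when $m$ is at least of order $n^2$, and miss some when $m=o(n^2)$.
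\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Communication networks and networks of developing neurons rarely stand still. In such data the event of interest is usually a change in the way the network evolves. Chen, Lubberts, Athreya, Park and Priebe \cite{chen2024} made this precise for networks in which each vertex follows its own copy of a \emph{latent position process} (LPP). They say that the process has a \emph{changepoint of order $k$} when the law of its $k$th differences changes. For a lazy random walk whose jump probability changes, they show that the \emph{Euclidean mirror} of \cite{athreya2025}, a curve built from pairwise distances between times, is asymptotically piecewise linear. They then localize the changepoint by estimating where the slope changes.

The definition is much broader than this example. It allows any change of law, whereas the mirror depends only on second moments. Under in-fill sampling there is a further difficulty: a single step of a vertex can be far smaller than the error with which its position can be estimated. This raises two questions. Which changepoints can be detected from the networks, by any method? And is there one Euclidean curve in which all of them appear as changes of slope?

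We answer both questions for processes whose $k$th differences are bounded and independent. The order $k$ and the latent dimension are arbitrary, the average degree is at least of order $\log n$, and the starting distribution is nondegenerate. We also cover the scalar walk with a common starting point. Section~\ref{sec:model} states the assumptions in full.

The answer depends on a single integer, the \emph{depth} of the changepoint, which is the order $j$ of the first cumulant that changes. Suppose there are $n$ vertices and $m$ time steps, the edge probabilities are of order $\rho$, and the differences are of scale $\delta$. Put $s=\min\{1,\delta^2n\rho\}$. Theorem~\ref{thm:main} shows that detection and localization are possible exactly when
\[
nm\,s^{(j-1)/(2k)}\to\infty .
\]
This holds for each fixed pair of laws, with no logarithmic gap. We then drop independence over time, so that only the marginal laws of the differences are specified, while keeping the differences independent of the starting point. Theorem~\ref{thm:dependent} shows that for $j\ge2$ the worst-case condition becomes $nm\,s^j\to\infty$. Table~\ref{tab:thresholds} gives both thresholds in the scaling of \cite{chen2024}.

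\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
\textbf{First cumulant to change} & \textbf{Independent steps} & \textbf{Worst-case dependence}\\
\hline
second & always & $m=o(n)$\\
third & $m=o(n^{2})$ & $m=o(n^{4/5})$\\
fourth & $m=o(n^{5/4})$ & $m=o(n^{5/7})$\\
fifth & $m=o(n)$ & $m=o(n^{2/3})$\\
$j$th, $j\ge3$ & $m=o(n^{(j+1)/(2j-4)})$ & $m=o(n^{(j+1)/(2j-1)})$\\
\hline
\end{tabular}
\caption{Necessary and sufficient conditions for detecting a first-order changepoint in Model~\ref{model:main} with a nonsingular starting covariance, $\rho=1$ and $\delta=1/m$. Large $m$ is harder because the steps shrink as $m$ grows.}
\label{tab:thresholds}
\end{table}

For the positive results we introduce the \emph{cumulant mirror}, the running sum of the cumulants of the differences. It is piecewise linear by construction. We show that it can be estimated uniformly in time, up to an invertible linear map, all the way to these thresholds.

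The negative result for independent differences comes from an invariance principle (Theorem~\ref{thm:invariance}): under fine sampling, the law of the whole network time series depends on the steps only through their first few moments. For example, consider a nondecreasing scalar walk with independent, nondegenerate steps of order $1/m$. When $m\gg n^2$, it generates asymptotically the same data as a lazy walk of the kind used in \cite{chen2024}.

\subsection{Comparison to previous work}

The localization theory of \cite{wang2021,padilla2022} concerns networks whose marginal law is constant between changepoints. For networks that drift, the closest work is \cite{chen2024}. It proves consistent localization in dense graphs when the mirror is asymptotically piecewise linear with a change of slope and $m\log^2n=o(n)$. It studies detection by simulation and leaves open the case of an unknown number of changepoints. Its random walk has a changepoint of depth one. For that walk, kept away from $0$ and $1$, our results give detection and localization with no relation between $m$ and $n$. In the range of $m$ treated there, changepoints of depths three, four and five are also detectable, although they leave the mirror unchanged.

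The sequel \cite{chen2026} studies vertex misalignment and a walk whose diffusivity changes while its marginal law stays fixed. Ezoe and Hisano \cite{ezoe2026} replace the scalar distance by second-moment operators and bound the localization error for the resulting trajectories. These papers do not characterize which changes of law are detectable. Dalla Riva \cite{dallariva2026} discusses how time-varying rotations obstruct inference on latent dynamics. We remove that ambiguity by assuming that the differences are independent of a nondegenerate starting point.

Several ingredients come from elsewhere. The time scale on which a noisy random walk becomes visible, and the use of weighted local averages on that scale, are familiar from volatility estimation \cite{gloter2001,jacod2009}. Duval and Hoffmann \cite{duval2011} and Duval \cite{duval2014} show that a compound Poisson process, observed exactly on a coarse grid, becomes statistically Gaussian. Tests for skewness and kurtosis of latent innovations appear in \cite{almuzara2019}. The role of the first unmatched moment at low signal-to-noise ratio is well known for mixtures, for example from \cite{bandeira2019}, and our lower bound under dependence is of that type. Our estimator uses Good's formula for cumulants \cite{good1975}. To decouple the vertices we give each end of each edge its own latent variable, as in the mixed membership blockmodel \cite{airoldi2008}.

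The main technical contribution is the sharp lower bound for a walk that is never observed exactly, so that each step affects all later data. The total variation invariance principles of \cite{nourdin2015,bally2015} use an absolutely continuous component of the summands, which lattice walks lack. We combine Lindeberg replacement with an Edgeworth correction, and we obtain the necessary smoothness by replacing blocks of time in reverse order.

\subsection{Organization of paper}

Section~\ref{sec:mainmodel} defines the model and the depth of a changepoint, records what the Euclidean mirror retains, and states the invariance principle. Section~\ref{sec:analysis} constructs the estimated cumulant mirror and gives the two thresholds. Section~\ref{sec:discussion} discusses what remains open. The proofs are collected in the Appendix.

\section{Main model and in-fill asymptotics}\label{sec:mainmodel}

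\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_p$ for an $L^p$ norm, and $\TV$ for total variation distance. The backward difference is $\nabla f(t)=f(t)-f(t-1)$. For $r\ge1$, let $g_r(t)=\binom{t+r-1}{r-1}$ if $t\ge0$ and $g_r(t)=0$ otherwise. Let $g_0$ be the indicator of $\{0\}$, so that $\nabla g_r=g_{r-1}$. The $q$th cumulant tensor of a random vector, or of its law, is $\kappa_q$. Constants $C$ may change from line to line and may depend on all quantities declared fixed. They never depend on $n$, $m$, $\rho$ or $\delta$.

\subsection{Model formulation and key definitions}\label{sec:model}

Fix a dimension $d$, an order $k\ge1$, the law of a starting point $X(0)\in\R^d$, and compact sets $\Xi,K\subset\R^d$ such that $0<x^\top y<1$ for all $x,y\in K$.

\begin{model}[In-fill LPP of order $k$]\label{model:main}
Let $0<\delta\le m^{-k}$. Let the \emph{innovations} $(\xi_1,\dots,\xi_m)$ be a random sequence in $\Xi$ that is independent of $X(0)$, and put
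\[
X(t)=X(0)+\delta\sum_{u=1}^m g_k(t-u)\,\xi_u,\qquad\text{so that}\qquad \nabla^kX(t)=\delta\,\xi_t .
\]
Assume that $X(t)\in K$ for all $t\le m$, all starting points in the support of $X(0)$, and all sequences in $\Xi$. Vertex $i\in\{1,\dots,n\}$ follows an independent copy $X_i$ of this process, with innovations $\xi_{iu}$. Given these paths, we observe independent edges
\[
A_{il}(t)=A_{li}(t)\sim\mathrm{Bernoulli}\big(\rho\,X_i(t)^\top X_l(t)\big),\qquad i<l,\quad 0\le t\le m .
\]
\end{model}

With independent, nondegenerate innovations, bounded paths force $\delta=O(m^{-k})$, so the upper bound on $\delta$ is only a normalization. All limits are taken in the regime
\begin{equation}\label{eq:regime}
n\to\infty,\qquad m\to\infty,\qquad \log n\le n\rho\le n,\qquad \delta^2m^{2k}n\rho\to\infty .
\end{equation}
The last condition is automatic when $\delta=m^{-k}$. The positive results need one of two conditions on the starting point:
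\begin{itemize}
\item[(S1)] the covariance matrix of $X(0)$ is nonsingular;
\item[(S2)] $d=k=1$, $\delta=1/m$, and $X(0)$ is a positive constant.
\end{itemize}
Condition (S2) is the setting of the random walk in \cite{chen2024}. Some condition is needed when $d\ge2$. Suppose that all vertices move together along a line in the plane, and that their velocity is reflected in the line joining the origin to their current position. Then every edge probability is the same as without the reflection.

\begin{definition}[Changepoint and depth]
Let $F\neq G$ be fixed laws on $\Xi$. There is a \emph{changepoint from $F$ to $G$ at $t^*\in(0,1)$} if $\xi_t\sim F$ for $t\le\tau$ and $\xi_t\sim G$ for $t>\tau$, where $\tau/m\to t^*$. Its \emph{depth} is the least $j$ with $\kappa_j(F)\ne\kappa_j(G)$. A fixed finite number of changepoints, at distinct locations, is defined in the same way.
\end{definition}

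This is a $k$th-order changepoint in the sense of \cite{chen2024}, with mesh equal to one time step. The depth is also the order of the first moment that changes. It is finite, because compactly supported laws are determined by their moments. Every depth $j$ occurs. Indeed, $\sum_i(-1)^i\binom ji i^q$ vanishes for $q<j$ and not for $q=j$, so we may condition a $\mathrm{Binomial}(j,1/2)$ variable to be even or to be odd, and rescale.

A changepoint is \emph{detectable} if some sequence of tests separates it from the model in which every $\xi_t$ has law $F$, with both error probabilities tending to zero. It is \emph{localizable} if some estimator converges to $t^*$ in probability for every $t^*\in(0,1)$. These tests and estimators may use $F$ and $G$. The ones we construct do not.

Two scales govern the problem:
\[
s=\min\{1,\delta^2n\rho\},\qquad L=4k\,\big\lceil s^{-1/(2k)}\big\rceil .
\]
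One network measures a position with variance of order $1/(n\rho)$, so $s$ is the signal-to-noise ratio of one innovation, capped at one. Roughly $L$ steps are needed for the random motion of a vertex to emerge from the noise. Under \eqref{eq:regime},
\begin{equation}\label{eq:scales}
L=o(m),\qquad m/L\le\sqrt n,\qquad \delta^2n\rho L^{2k}\ge1,\qquad \delta^2n\rho L^{2k}\le C\ \text{ if }L>4k .
\end{equation}
We define the \emph{information at depth $j$}, for independent and for dependent innovations, by
\[
I_j=nm\,s^{(j-1)/(2k)}\asymp nmL^{1-j},\qquad I_j^{\mathrm{dep}}=nm\,s^{j}.
\]

\subsection{What the Euclidean mirror retains}

The Euclidean mirror \cite{athreya2025} is obtained by classical multidimensional scaling of the matrix $\mathcal D$ with entries
\[
\mathcal D_{tt'}=\min_{W\text{ orthogonal}}\big\|\EE\big[(X(t)-WX(t'))(X(t)-WX(t'))^\top\big]\big\|_{\mathrm{op}}^{1/2},\qquad 0\le t,t'\le m .
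\]
We say that a changepoint \emph{alters} $\mathcal D$ if this matrix differs from the one obtained when all innovations have law $F$.

\begin{lemma}\label{lem:mirror}
Let the innovations be independent. A changepoint of depth at least three does not alter $\mathcal D$. If $d=1$ and $2\le\tau\le m-2$, every changepoint of depth one or two alters $\mathcal D$.
\end{lemma}

\subsection{An invariance principle}

The next theorem limits what any procedure can learn about the innovations. It needs no condition on the starting point and no smoothness of the laws.

\begin{theorem}[Invariance principle]\label{thm:invariance}
Fix integers $j\ge3$ and $R\ge1$, and fix $\lambda>0$. Suppose that $n\rho\ge1$ and $L\le m$. Let $\PP$ and $\QQ$ be the laws of the networks in Model~\ref{model:main} with independent innovations $\xi_u\sim F_u$ and $\xi_u\sim G_u$, respectively. Assume that:
\begin{enumerate}
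\item for each $u$, the laws $F_u$ and $G_u$ have the same moments of order less than $j$;
\item $F_u\ne G_u$ for at most $B$ values of $u$;
\item the covariance matrices of the $F_u$ have a common range, and their nonzero eigenvalues are at least $\lambda$.
\end{enumerate}
Then, with $C$ depending only on $d,k,j,R,\lambda,K$ and $\Xi$,
\[
\TV(\PP,\QQ)\le\Big(1-\exp\big(-CnBL^{1-j}\big)\Big)^{1/2}+CnmL^{-R}.
\]
\end{theorem}

\begin{remark}
The exponent can be read as follows. The networks resolve about $nm/L$ sums of $L$ innovations. The standardized $j$th cumulant of such a sum is of order $L^{1-j/2}$. Its square, multiplied by the number of sums, is $nmL^{1-j}$.
\end{remark}

For a nondegenerate law $F$ on $[0,a]$ with first two moments $\mu_1,\mu_2$, let $F^\flat$ put mass $\mu_1^2/\mu_2$ at $\mu_2/\mu_1$ and the remaining mass at $0$. Innovations of this form give the lazy walk of \cite{chen2024}, except that the jump size may now change along with the jump probability.

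\begin{corollary}[Universality of the lazy walk]\label{cor:lazy}
Let $d=k=1$, $\delta=1/m$ and $\Xi=[0,a]$, with independent innovations. Let $F$ and $G$ be nondegenerate. If $m/(n^2\rho)\to\infty$, then replacing $(F,G)$ by $(F^\flat,G^\flat)$ changes the law of the network time series by $o(1)$ in total variation, uniformly in $\tau$.
\end{corollary}

\section{Changepoint analysis}\label{sec:analysis}

\subsection{Estimation of the cumulant mirror from network realizations}\label{sec:estimation}

\begin{definition}[Cumulant mirror]
The \emph{cumulant mirror of depth $J$} is the curve $(\Psi_1,\dots,\Psi_J)$, where
\[
\Psi_q(x)=\frac1m\sum_{1\le t\le xm}\kappa_q(\xi_t),\qquad x\in[0,1].
\]
\end{definition}

Up to $O(1/m)$, this curve is continuous and piecewise linear. Its slope changes exactly at the changepoints of depth at most $J$. For the walk of \cite{chen2024}, $\Psi_1$ converges to the asymptotic mirror found there, up to translation.

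We take $d,k,\delta$ and $\rho$ as known. Under (S1) we estimate $\Psi_q$ in four steps.

\begin{enumerate}
\item \emph{Split the vertices.} Put $n'=\lfloor n/(2q+1)\rfloor$. Choose $q$ \emph{landmark classes} $\mathcal L_1,\dots,\mathcal L_q$ of size $n'$, a family of $n'$ \emph{probe tuples} $(i_1,\dots,i_q)$, and a \emph{spare class} of size $n'$, all disjoint.

\item \emph{Fix coordinates.} For each class $\mathcal L_a$, doubly center its adjacency matrix at time $0$ and take the $d$ leading orthonormal eigenvectors. Let $\hat x_l\in\R^d$ be $\sqrt{n'}$ times row $l$ of the eigenvector matrix. Let $\phi_l$ be $\hat x_l/(1+|\hat x_l|)$ minus the average of these vectors over the class. For each probe $i$, put
\[
Y^a_i(t)=\frac1{n'\rho}\sum_{l\in\mathcal L_a}A_{il}(t)\,\phi_l .
\]

\item \emph{Average in time.} Let $\chi(x)=\max\{0,(x-\tfrac12)(1-x)\}^{k+1}$ and $N=\lfloor m/L\rfloor$. For $1\le b\le N$, put
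\[
v^b_t=L^{-1/2}\chi(t/L-b+1),\qquad U^a_{ib}=\delta^{-1}\sum_tv^b_t\,\nabla^kY^a_i(t).
\]
The sum $V_q=\sum_t(v^b_t)^q$ does not depend on $b$, and $V_q\asymp L^{1-q/2}$.

\item \emph{Form cumulants.} With $\omega=\exp(2\pi\sqrt{-1}/q)$, put
\begin{equation}\label{eq:Tb}
T_b=\frac1{qn'}\,\mathrm{Re}\sum_{(i_1,\dots,i_q)}\ \bigotimes_{a=1}^q\Big(\sum_{r=1}^q\omega^r\,U^a_{i_rb}\Big),\qquad
\hat\Psi_q(x)=\frac1{NV_q}\sum_{b\le xN}T_b .
\end{equation}
\end{enumerate}

Centering the $\phi_l$ cancels the common drift of the landmarks. The coordinates therefore stay nearly fixed, and no alignment across times is needed. Each tensor factor uses its own landmark class, so the edge noise causes no bias.

We use two variants. For dependent innovations we skip the averaging. That is, we form $T_t$ as in \eqref{eq:Tb} from $U^a_{it}=\delta^{-1}\nabla^kY^a_i(t)$ and put
\[
\hat\Psi^{\mathrm{dep}}_q(x)=\frac1m\sum_{k\le t\le xm}T_t .
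\]
Under (S2) we take $\phi_l=1$. Let $\rho\hat\mu_b^2$ be the average edge density within the spare class over the times $(b-1)L<t\le bL$, with $\hat\mu_b\ge0$ and $\hat\mu_0=\hat\mu_1$. We put $\hat\Psi_1(x)=\hat\mu_{\lceil xN\rceil}-\hat\mu_1$, and for $q\ge2$ we replace $T_b$ by $T_b/\hat\mu_b^{\,q}$ in the definition of $\hat\Psi_q$.

\begin{theorem}[Uniform estimation of the cumulant mirror]\label{thm:estimation}
Consider Model~\ref{model:main} under \eqref{eq:regime}, with a fixed number of changepoints, possibly zero. Fix $q$. In each case below there is a random linear map $\cM_q$, not depending on $x$, whose singular values lie in $[1/C,C]$ with probability tending to one, such that the stated bound holds.
\begin{enumerate}
\item[(a)] If the innovations are independent and (S1) or (S2) holds, then
\[
\sup_{x\in[0,1]}\big|\hat\Psi_q(x)-\cM_q\Psi_q(x)\big|=O_\PP\big(I_q^{-1/2}+(L/m)^{1/2}\big).
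\]
\item[(b)] If the innovations have an arbitrary joint law and (S1) holds, then
\[
\sup_{x\in[0,1]}\big|\hat\Psi^{\mathrm{dep}}_q(x)-\cM_q\Psi_q(x)\big|=O_\PP\big((I^{\mathrm{dep}}_q)^{-1/2}+n^{-1/2}+m^{-1}\big).
\]
\end{enumerate}
\end{theorem}

\subsection{Consistency of the localizing estimator}

An invertible linear map preserves changes of slope, so we need not know $\cM_q$. Fix $J$. Let $\epsilon_n$ be the rate in Theorem~\ref{thm:estimation} for $q=J$, and put $h=\epsilon_n^{1/2}$. Define
\[
\hat{\mathcal C}=\Big\{x\in[h,1-h]:\ \max_{q\le J}\big|\hat\Psi_q(x+h)-2\hat\Psi_q(x)+\hat\Psi_q(x-h)\big|>\epsilon_n^{3/4}\Big\},
\]
with $\hat\Psi^{\mathrm{dep}}_q$ in place of $\hat\Psi_q$ in case (b).

\begin{corollary}\label{cor:localize}
In the setting of Theorem~\ref{thm:estimation}, suppose that $I_J\to\infty$ in case (a), or that $I_J^{\mathrm{dep}}\to\infty$ in case (b). Let $\mathcal C$ be the set of locations $\tau/m$ of the changepoints of depth at most $J$. With probability tending to one, $\mathcal C\subset\hat{\mathcal C}$ and every point of $\hat{\mathcal C}$ lies within $h$ of $\mathcal C$. In particular, $\hat{\mathcal C}$ is then empty if there is no changepoint.
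\end{corollary}

Merging points of $\hat{\mathcal C}$ that lie within $2h$ of each other recovers the number and the locations of these changepoints. The procedure does not use their number, their depths or the laws involved.

\subsection{Thresholds for changepoint detection}

Our main result shows that no other procedure can detect a changepoint that the estimated cumulant mirror cannot.

\begin{theorem}[Independent innovations]\label{thm:main}
Consider Model~\ref{model:main} under \eqref{eq:regime}, with independent innovations, and assume (S1) or (S2). For any fixed laws $F\ne G$ on $\Xi$, with depth $j$, the following are equivalent:
\begin{enumerate}
\item the changepoint from $F$ to $G$ is detectable;
\item it is localizable;
\item $nm\,s^{(j-1)/(2k)}\to\infty$.
\end{enumerate}
Each of the first two statements implies the third without (S1) or (S2).
\end{theorem}

Independent innovations accumulate, and this is why steps far below the noise level can be studied. Dependent innovations may cancel, which leads to a different threshold.

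\begin{theorem}[Arbitrary dependence]\label{thm:dependent}
Consider Model~\ref{model:main} under \eqref{eq:regime} and (S1), and fix $j$.
\begin{enumerate}
\item[(a)] If $nm\,s^j\to\infty$, a single procedure detects and localizes every changepoint of depth at most $j$, whatever the joint law of the innovations.
\item[(b)] Suppose that $j\ge2$, that $\Xi$ has nonempty interior, and that $nm\,s^j\not\to\infty$. Then there are laws $F,G$ of depth $j$, and joint laws for the innovations with and without the change, for which the changepoint is neither detectable nor localizable.
\end{enumerate}
\end{theorem}

We can now say when second moments are enough. Recall that $I_3=nm\,s^{1/k}$. For $k=1$, $\rho=1$ and $\delta=1/m$, this equals $\min\{nm,\,n^2/m\}$.

\begin{corollary}[Completeness of the mirror distances]\label{cor:complete}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
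\item[(a)] If $I_3=O(1)$, a changepoint is detectable if and only if the mean or the covariance of the innovations changes. For $d=1$, it is detectable if and only if it alters $\mathcal D$ for all large $m$.
\item[(b)] If $I_3\to\infty$, every changepoint of depth three is detectable, and none of them alters $\mathcal D$.
\end{enumerate}
\end{corollary}

Part (a) concerns the full matrix $\mathcal D$. It does not say that the first coordinate of its scaling suffices.

\section{Conclusion and Discussion}\label{sec:discussion}

In Model~\ref{model:main} with independent innovations and (S1) or (S2), whether a changepoint can be detected depends on the two laws only through their depth. Every detectable changepoint appears as a change of slope in a finite-dimensional curve that can be estimated from the networks. The reduction to a Euclidean problem proposed in \cite{chen2024} therefore extends to this whole class, provided that the mirror includes cumulants up to the depth that the data support.

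The results have limits. The laws $F$ and $G$ are fixed, and we do not identify the optimal power when $I_j$ has a finite positive limit. We do not claim optimal localization rates. The estimator splits the vertices to simplify the analysis, and we have not studied its finite-sample performance. The model assumes known vertex correspondence and conditionally independent edges. It also excludes innovations that depend on the starting point, such as those of the reflected walk in \cite{chen2026}. It would be useful to know whether a version of Theorem~\ref{thm:invariance} holds for Markov latent positions, with conditional moments in place of moments.

\appendix

\section{Supporting lemmas}

We often use the following consequence of Burkholder's inequality \cite{burkholder1973}. For martingale differences $D_i$ in a Euclidean space and $p\ge2$,
\begin{equation}\label{eq:burk}
\Big\|\sum_iD_i\Big\|_p^2\le C_p\sum_i\|D_i\|_p^2 .
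\end{equation}

Choose $r_0>0$ so that $0\le x^\top y\le1$ for all $x,y$ within distance $r_0$ of $K$. Let $\pi_0$ be the density on $\R^d$ that is proportional to $\exp(-1/(r_0^2-|z|^2))$ for $|z|<r_0$ and vanishes elsewhere. It is smooth and symmetric. Each ratio $\partial^\alpha\pi_0/\pi_0$ is bounded by a multiple of a power of $1/(r_0^2-|z|^2)$, so it has moments of all orders under $\pi_0$.

\begin{lemma}[Decoupling the vertices]\label{lem:halfedge}
Declare each pair $\{i,l\}$ open at each time $t$ with probability $\rho$, independently. For each open pair, let
\[
Z_{il}(t)=X_i(t)+\zeta_{il}(t),\qquad Z_{li}(t)=X_l(t)+\zeta_{li}(t),
\]
where all the $\zeta$'s are independent with density $\pi_0$. The networks can be generated from the open pairs and the $Z$'s by a randomization that does not depend on the law of the LPP.
\end{lemma}

\begin{proof}
Join an open pair with probability $Z_{il}(t)^\top Z_{li}(t)\in[0,1]$, and leave all other pairs unjoined. Given the latent paths, the resulting edges are independent. Since $\zeta_{il}(t)$ and $\zeta_{li}(t)$ are independent and centered, each edge has probability $\rho X_i(t)^\top X_l(t)$.
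\end{proof}

Consequently, the total variation distance between two network laws is at most the expected distance between the conditional laws of the $Z$'s, given the open pairs and the starting points. Under this conditioning, the families $(Z_{il}(t))_{l,t}$ are independent over $i$, and the variables at time $0$ carry no information.

\begin{lemma}[Derivatives of a product density]\label{lem:product}
Let $\Pi=\pi_1\otimes\pi_2\otimes\cdots$ be a finite product. Suppose that each factor is either $\pi_0$ or a Gaussian density in dimension at most $d$ with covariance at least $\lambda I$. For any vectors $c^1,\dots,c^r$ and any $p\ge2$,
\[
\partial_{c^1}\cdots\partial_{c^r}\Pi=W\,\Pi,\qquad \|W\|_{L^p(\Pi)}\le C_{r,p}\,|c^1|\cdots|c^r|,
\]
where the constant does not depend on the number of factors.
\end{lemma}

\begin{proof}
We may assume that $|c^a|=1$ for all $a$. Write $c^a_i$ for the component of $c^a$ in factor $i$. For $S\subset\{1,\dots,r\}$, let $W^{(i)}_S$ be the analogue of $W$ for the first $i$ factors and the directions in $S$. Thus $W^{(i)}_\emptyset=1$, and $W^{(0)}_S=0$ for $S\ne\emptyset$. By Leibniz's rule,
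\[
W^{(i)}_S-W^{(i-1)}_S=\sum_{\emptyset\ne S'\subset S}W^{(i-1)}_{S\setminus S'}\cdot\frac{\big(\prod_{a\in S'}\partial_{c^a_i}\big)\pi_i}{\pi_i}.
\]
The last ratio is centered and independent of the first $i-1$ coordinates, so these increments are martingale differences. By induction on the size of $S$, the $i$th increment has $L^p$ norm at most $C\sum_a|c^a_i|$. Now \eqref{eq:burk} gives $\|W^{(i)}_S\|_p\le C$ for every $i$.
\end{proof}

For a differential operator $\cE=\sum_\alpha c_\alpha\partial^\alpha$ with constant coefficients, put $[\cE]=\sum_\alpha|c_\alpha|L^{-|\alpha|/2}$. This norm is submultiplicative.

\begin{lemma}[Edgeworth operators]\label{lem:edgeworth}
Fix $R\ge1$ and put $H=2R+2$. Let $\eta_1,\dots,\eta_\ell$, with $\ell\le2L$, be independent centered vectors of fixed dimension, bounded by a fixed constant. Let $\gamma_1,\dots,\gamma_\ell$ be independent centered Gaussian vectors with the same covariances. There is an operator $\cE$ of order at most $H^2$, with constant term $1$ and depending only on the laws of the $\eta_u$, that has the following properties.
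\begin{enumerate}
\item[(a)] $[\cE-1]\le CL^{-1/2}$.
\item[(b)] If $\sup|\partial^\alpha f|\le C_0L^{-|\alpha|/2}$ for $|\alpha|\le H^2$, then $|\EE f(\eta)-\EE(\cE f)(\gamma)|\le CC_0L^{-R}$.
\item[(c)] Replace $B$ of the laws by laws with the same moments of order less than $j$, where $j\ge3$. The new operator $\cE'$ satisfies $[\cE-\cE']\le CBL^{-j/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_u(z)$ be the Taylor polynomial of degree $H-1$ of $\EE e^{z\cdot\eta_u}/\EE e^{z\cdot\gamma_u}-1$. We regard it as a differential operator in the $u$th variable. It has no terms of degree below three, so $[P_u]\le CL^{-3/2}$ and $\sum_u[P_u]\le CL^{-1/2}$. Define
\[
\cE_u=\sum_{S\subset\{1,\dots,u\},\ \#S\le H}\ \prod_{v\in S}P_v,\qquad \cE=\cE_\ell .
\]
Then $[\cE_u-1]\le\exp(\sum_v[P_v])-1$, which gives (a). In (c), each replaced law changes $P_u$ only in degrees at least $j$. Telescoping the products gives $[\cE-\cE']\le C\sum_u[P_u-P'_u]\le CBL^{-j/2}$.

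For (b), note that $\EE g(\eta_u)=\EE((1+P_u)g)(\gamma_u)$ for every polynomial $g$ of degree less than $H$. This follows by taking $g(x)=e^{z\cdot x}$ and comparing coefficients in $z$. For smooth $g$, Taylor's theorem then gives
\begin{equation}\label{eq:onestep}
\big|\EE g(\eta_u)-\EE((1+P_u)g)(\gamma_u)\big|\le C\max_{|\alpha|=H}\sup|\partial^\alpha g| .
\end{equation}
Put $a_u=\EE(\cE_uf)(\gamma_1,\dots,\gamma_u,\eta_{u+1},\dots,\eta_\ell)$. To pass from $a_{u-1}$ to $a_u$, first apply \eqref{eq:onestep} to $\cE_{u-1}f$ in its $u$th variable. This costs at most $CC_0L^{-H/2}$. Then replace $(1+P_u)\cE_{u-1}$ by $\cE_u$. Their difference has norm at most $[P_u](\sum_v[P_v])^H\le CL^{-H/2}$. Summing over $u$ gives $|a_0-a_\ell|\le CC_0L^{1-H/2}=CC_0L^{-R}$.
\end{proof}

\begin{lemma}[Nearly positive densities]\label{lem:positive}
Let $\nu$ be a density, and let $\nu_i=(1+\Delta_i)\nu$ have integral one, for $i=1,2$. Suppose that $\|\Delta_i\|_{L^p(\nu)}\le C\eps$ for some $p\ge2$. Let $\nu_i^+$ be the positive part of $\nu_i$, normalized to be a density. Then
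\[
\|\nu_i^+-\nu_i\|_1\le C_p\eps^p,\qquad \int\Big(\sqrt{\nu_1^+}-\sqrt{\nu_2^+}\Big)^2\le3\|\Delta_1-\Delta_2\|^2_{L^2(\nu)}+C_p\eps^p .
\]
\end{lemma}

\begin{proof}
The negative part of $\nu_i$ has mass at most $\int|\Delta_i|^p\nu$. This gives the first bound. It also shows that normalization moves the positive part by at most $C_p\eps^p$ in squared Hellinger distance. Put $\Delta^*=\max_i|\Delta_i|$. The quantity $(\sqrt{(1+\Delta_1)_+}-\sqrt{(1+\Delta_2)_+})^2$ is at most $(\Delta_1-\Delta_2)^2$ where $\Delta^*\le1/2$. Elsewhere it is at most $2\Delta^*\le(2\Delta^*)^p$. Integrate against $\nu$ and use the triangle inequality.
\end{proof}

Finally, suppose that the factors of two product densities satisfy $h_i^2=\int(\sqrt{p_i}-\sqrt{p'_i})^2\le1$. The Hellinger affinity of the products is $\prod_i(1-h_i^2/2)\ge\exp(-\sum_ih_i^2)$. Hence
\begin{equation}\label{eq:tensor}
\TV\Big(\bigotimes_ip_i,\ \bigotimes_ip'_i\Big)\le\Big(1-\exp\Big(-2\sum_ih_i^2\Big)\Big)^{1/2}.
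\end{equation}

\section{Proof of Theorem~\ref{thm:invariance}}

We may assume that $R\ge j$. We may also assume that $nmL^{-R}$ is below a small constant, since otherwise the bound is trivial. In particular, $L$ is large. Write $\eps=L^{-1/2}$. Let $\mathcal V$ be the common range of the covariance matrices. If $\mathcal V=\{0\}$ there is nothing to prove. Densities on $\mathcal V$ are taken with respect to its own Lebesgue measure.

\medskip\noindent\emph{Step 1: reduction to one vertex.}
Apply Lemma~\ref{lem:halfedge}. Divide $\{1,\dots,m\}$ into consecutive blocks with lengths in $[L,2L]$. By Chernoff's bound, every vertex has at most $4Ln\rho$ open pairs in every block, except on an event of probability at most $nm\,e^{-2L/3}\le CnmL^{-R}$. Condition on open pairs with this property and on the starting points, and consider one vertex.

Put $\eta_u=\xi_u-\EE\xi_u\in\mathcal V$ and $\sigma^r_t=\sum_ug_r(t-u)\eta_u$. We subtract the starting point and the mean displacement, which are the same under $\PP$ and $\QQ$. The data then consist of one vector $\delta\sigma^k_t+\zeta$ for each open pair at time $t$.

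Call $(\sigma^1_t,\dots,\sigma^k_t)$ the \emph{state} at time $t$. It evolves by $\sigma^r_t=\sigma^r_{t-1}+\sigma^{r-1}_t$, where $\sigma^0_t=\eta_t$. Let $O_b$ consist of the data in block $b$, together with the unobserved state at the end of that block. Then $O_0=0$ and
\begin{equation}\label{eq:recursion}
O_b=\Gamma_bO_{b-1}+\Theta_b,\qquad \Theta_b=\Lambda_b\eta^{(b)}+(\zeta^{(b)},0).
\end{equation}
Here $\eta^{(b)}$ and $\zeta^{(b)}$ collect the innovations and the noise in block $b$. The linear maps $\Gamma_b$ and $\Lambda_b$ are the same under $\PP$ and $\QQ$. Thus the data are a fixed function of the independent vectors $\Theta_b$.

Call a vector in the space of $O_b$ \emph{admissible} if each data entry is at most $C\delta L^{k-1}$ and the $r$th state entry is at most $CL^{r-1}$ for each $r$. We have $g_r(t)\le CL^{r-1}$ for $t\le4L$. A unit change in one innovation of block $b$, or of block $b-1$, therefore changes $O_b$ by an admissible vector. By \eqref{eq:scales}, the data part $y$ of an admissible vector satisfies
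\begin{equation}\label{eq:datapart}
|y|^2\le CLn\rho\,\delta^2L^{2k-2}\le C\eps^2 .
\end{equation}

\medskip\noindent\emph{Step 2: a Gaussian block is smooth.}
Let $\gamma^{(b)}$ be centered Gaussian innovations with the same covariances as $\eta^{(b)}$. We claim that $\Lambda_b\gamma^{(b)}+(\zeta^{(b)},0)$ has a smooth density $\nu_b$, and that for admissible $z^1,\dots,z^r$,
\begin{equation}\label{eq:smooth}
\partial_{z^1}\cdots\partial_{z^r}\nu_b=W\nu_b,\qquad \|W\|_{L^p(\nu_b)}\le C_{r,p}\,\eps^r .
\end{equation}

Number the times in the block $1,\dots,\ell$, and put $p_r(u)=\ell^{1-r}g_r(\ell-u)$ for $1\le r\le k$. These functions are bounded. Their Gram matrix $\mathbf G=(\ell^{-1}\sum_up_r(u)p_{r'}(u))_{r,r'}$ converges to that of the functions $x^{r-1}/(r-1)!$ on $[0,1]$. Hence $\mathbf G^{-1}$ is bounded for large $L$. For an admissible $z$ with state part $(\sigma^1,\dots,\sigma^k)$, put
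\[
a_u=\frac1\ell\sum_{r,r'}p_r(u)\,(\mathbf G^{-1})_{rr'}\,\ell^{1-r'}\sigma^{r'} .
\]
Then $|a_u|\le C/L$, and $\Lambda_ba$ is admissible with the same state part as $z$. By \eqref{eq:datapart},
\[
z=\Lambda_ba+(y,0)\qquad\text{with}\qquad |a|+|y|\le C\eps .
\]
In particular, the linear map $(a,y)\mapsto\Lambda_ba+(y,0)$ is onto. It carries the product density of $(\gamma^{(b)},\zeta^{(b)})$, which is a Schwartz function, to a Schwartz density $\nu_b$. It carries derivatives along $(a,y)$ to derivatives along $z$. The function $W$ in \eqref{eq:smooth} is therefore a conditional expectation of the one in Lemma~\ref{lem:product}. This proves the claim.

\medskip\noindent\emph{Step 3: corrected densities.}
Let $\cE_b=\sum_\alpha c_\alpha\partial^\alpha$ be the operator of Lemma~\ref{lem:edgeworth} for block $b$ under $\PP$. Define
\[
\tilde\nu_b=\sum_\alpha c_\alpha\,\partial_a^\alpha\big[\nu_b(\,\cdot-\Lambda_ba)\big]\Big|_{a=0}.
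\]
The columns of $\Lambda_b$ are admissible. By \eqref{eq:smooth} and Lemma~\ref{lem:edgeworth}(a), we have $\tilde\nu_b=(1+\Delta_b)\nu_b$, with $\int\tilde\nu_b=1$ and $\|\Delta_b\|_{L^p(\nu_b)}\le C_p\eps$ for all $p$. Lemma~\ref{lem:positive} with $p=2R$, and \eqref{eq:smooth} again, give
\begin{equation}\label{eq:tilde}
\|\tilde\nu_b-\tilde\nu_b^+\|_1\le CL^{-R},\qquad \|\partial_{z^1}\cdots\partial_{z^r}\tilde\nu_b\|_1\le C_r\eps^r
\end{equation}
for admissible directions. In particular, any product of the $\tilde\nu_b$ over distinct blocks has $L^1$ norm at most $(1+CL^{-R})^m\le2$.

\medskip\noindent\emph{Step 4: replacing the blocks in reverse order.}
Let $T$ be a measurable function of the data of the vertex, with $|T|\le1$. We show that replacing the law of every $\Theta_b$ by the signed density $\tilde\nu_b$ changes $\EE T$ by at most $CmL^{-R}$. The two may be mutually singular, so it is essential that $T$ does not see the states.

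Suppose that all blocks after $b$ have been replaced. Fix $\Theta_1,\dots,\Theta_{b-1}$. Let $f(\eta)$ be the integral of $T$ over $\zeta^{(b)}$ and the later blocks when $\eta^{(b)}=\eta$. We change variables to the data $y$ of block $b$ and the vector $o=O_{b+1}$. This gives
\[
f(\eta)=\iint \bar T(y,o)\;\Pi\big(y-y(\eta)\big)\;\tilde\nu_{b+1}\big(o-o(\eta)\big)\,dy\,do .
\]
Here $\Pi$ is the density of $\zeta^{(b)}$, and $y(\eta)$ and $o(\eta)$ are affine in $\eta$. The function $\bar T$ is the integral of $T$ over the blocks after $b+1$, so $|\bar T|\le2$. It does not depend on $\eta$, because by \eqref{eq:recursion} those blocks depend on the past only through $o$. For the last block, the variable $o$ and its factor are absent.

A derivative in one coordinate of $\eta$ acts in one of two ways. It may act on $\Pi$, along a vector of norm at most $C\eps$ by \eqref{eq:datapart}. Or it may act on $\tilde\nu_{b+1}$, along an admissible vector. Lemma~\ref{lem:product}, \eqref{eq:tilde} and Leibniz's rule give $\sup|\partial^\alpha f|\le C_{|\alpha|}\eps^{|\alpha|}$. By Lemma~\ref{lem:edgeworth}(b),
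\[
\big|\EE f(\eta^{(b)})-\EE(\cE_bf)(\gamma^{(b)})\big|\le CL^{-R}.
\]
Now $\EE f(\gamma^{(b)}+a)$ is the integral of $T$ when $\Theta_b$ has density $\nu_b(\cdot-\Lambda_ba)$. Differentiating at $a=0$ shows that $\EE(\cE_bf)(\gamma^{(b)})$ is the integral of $T$ when $\Theta_b$ has density $\tilde\nu_b$. Averaging over the earlier blocks and summing over $b$ proves the assertion.

By \eqref{eq:tilde}, we can then replace each $\tilde\nu_b$ by the probability density $\tilde\nu_b^+$, at a further total cost of $CmL^{-R}$. We do this for all $n$ vertices, under both $\PP$ and $\QQ$. Each conditional law of the data moves by at most $CnmL^{-R}$ in total variation.

\medskip\noindent\emph{Step 5: comparing the two models.}
The reference density $\nu_b$ is the same under $\PP$ and $\QQ$, since $j\ge3$. Let $B_b\le2L$ be the number of times in block $b$ at which $F_u\ne G_u$. If $B_b=0$, the two corrected densities coincide. Otherwise, Lemma~\ref{lem:edgeworth}(c) and \eqref{eq:smooth} show that the two functions $\Delta_b$ differ by at most $CB_b\eps^j$ in $L^2(\nu_b)$. By Lemma~\ref{lem:positive}, the squared Hellinger distance between the two versions of $\tilde\nu_b^+$ is at most
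\[
CB_b^2L^{-j}+CL^{-R}\le CB_bL^{1-j}.
\]
This is at most $1$, because $j\ge3$ and $L$ is large. Its sum over blocks and vertices is at most $CnBL^{1-j}$. In both models the data are the same function of the independent vectors $\Theta_b$, so \eqref{eq:tensor} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:estimation}}

\subsection{The coordinate maps}

Assume (S1). Put
\[
M_a(t)=\frac1{n'}\sum_{l\in\mathcal L_a}\phi_lX_l(t)^\top,\qquad M_a=M_a(0),\qquad \cM_q=M_1\otimes\cdots\otimes M_q .
\]
Since $|\phi_l|\le2$, these maps are bounded. We show that their inverses are bounded with probability tending to one.

We use \cite[Theorem 5.2]{lei2015}. It states that if a graph on $n'$ vertices has independent edges with probabilities at most $\rho$, and $n'\rho\ge c\log n'$, then its adjacency matrix is within $C\sqrt{n'\rho}$ of its mean in operator norm, with probability at least $1-1/n'$.

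Let $\bar X$ and $\hat\Sigma$ be the sample mean and covariance of the starting points in $\mathcal L_a$, and put $x_l=\hat\Sigma^{-1/2}(X_l(0)-\bar X)$. After double centering, the matrix $(\rho X_l(0)^\top X_{l'}(0))_{l,l'}$ has rank $d$. Its nonzero eigenvalues are those of $n'\rho\hat\Sigma$. The matrix with rows $x_l^\top/\sqrt{n'}$ has orthonormal columns that span its range. Omitting the diagonal costs at most $\rho$ in operator norm. The Davis--Kahan theorem \cite{yu2015} therefore gives an orthogonal $W$ with
\[
\frac1{n'}\sum_l|\hat x_l-Wx_l|^2=O_\PP\big((n\rho)^{-1}\big).
\]
The map $x\mapsto x/(1+|x|)$ is Lipschitz and commutes with $W$. By the law of large numbers,
\[
M_a=\frac1{n'}\sum_l\frac{\hat x_l}{1+|\hat x_l|}\,(X_l(0)-\bar X)^\top
=W\,\EE\Big[\frac{xx^\top}{1+|x|}\Big]\Sigma^{1/2}+o_\PP(1),
\]
where $\Sigma$ is the covariance of $X(0)$ and $x=\Sigma^{-1/2}(X(0)-\EE X(0))$. The expectation is positive definite, which proves the assertion about $\cM_q$.

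From now on we condition on the starting points and the $\phi_l$. This does not affect the law of the innovations. Given also the paths, $Y^a_i(t)$ has mean $M_a(t)X_i(t)$. Because $\sum_l\phi_l=0$,
\begin{equation}\label{eq:frame}
M_a(t)-M_a=\delta\sum_ug_k(t-u)\,Q^a_u,\qquad Q^a_u=\frac1{n'}\sum_{l\in\mathcal L_a}\phi_l(\xi_{lu}-\EE\xi_u)^\top .
\end{equation}
The matrices $Q^a_u$ are centered and independent of the paths of the probes. By \eqref{eq:burk}, $\|Q^a_u\|_p\le C_pn^{-1/2}$.

For $1\le r\le k$ we have $|\nabla^rX_i|\le C\delta m^{k-r}\le Cm^{-r}$ and $g_r\le Cm^{r-1}$ on the relevant range. The product rule for differences gives
\begin{equation}\label{eq:leibniz}
\nabla^k\big[g_k(\cdot-u)X_i\big](t)=\sum_{r=0}^k\binom kr\,g_r(t-r-u)\,\nabla^rX_i(t)=X_i(t)\mathbf 1_{\{t=u\}}+O(1/m).
\end{equation}

\subsection{Part (a) under (S1)}\label{sec:parta}

Write
\[
U^a_{ib}=M_aS_{ib}+e^a_{ib}+w^a_{ib},\qquad S_{ib}=\sum_tv^b_t\,\xi_{it},
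\]
where the \emph{edge noise} $w^a_{ib}$ is $U^a_{ib}$ minus its conditional mean given the paths. By \eqref{eq:frame} and \eqref{eq:leibniz}, the remaining term is
\begin{equation}\label{eq:e}
e^a_{ib}=\sum_uQ^a_u\,\beta_{ibu},\qquad |\beta_{ibu}|\le C\big(v^b_u+\sqrt L/m\big),
\end{equation}
where $\beta_{ibu}$ depends only on the path of $i$. The $Q^a_u$ are independent over $u$. Hence \eqref{eq:burk} gives $\|e^a_{ib}\|_p\le C_pn^{-1/2}$. It also gives $\|S_{ib}-\EE S_{ib}\|_p\le C_p$.

Since $\chi$ is $C^k$, summation by parts shows that the coefficient of $Y^a_i(t)$ in $U^a_{ib}$ is at most $C\delta^{-1}L^{-k-1/2}$. By \eqref{eq:scales}, this is at most $C(n\rho/L)^{1/2}$. The coefficient vanishes unless $(b-1)L<t\le bL$, because $L\ge4k$. Given the paths, $w^a_{ib}$ is therefore a sum of independent centered terms, each bounded by $C(Ln\rho)^{-1/2}$, with total variance at most $C$. Bernstein's inequality gives $\|w^a_{ib}\|_p\le C_p$.

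Put $\theta_b=\cM_q\sum_t(v^b_t)^q\kappa_q(\xi_t)$. We claim that for every interval $\cI\subset\{1,\dots,N\}$,
\begin{equation}\label{eq:interval}
\Big\|\sum_{b\in\cI}(T_b-\theta_b)\Big\|_4\le C\big(\#\cI/n\big)^{1/2}.
\end{equation}
Expand each tensor factor in \eqref{eq:Tb} into its $S$, $e$ and $w$ parts. For $q\ge2$ we have $\sum_r\omega^r=0$, so the $S$ part is centered and has bounded moments. For $q=1$ there are no products to control. There are four kinds of terms.

\begin{enumerate}
\item[(i)] \emph{Only $S$ factors.} The cumulant of order $q'$ of $\sum_r\omega^rS_{i_rb}$ is $(\sum_r\omega^{rq'})\kappa_{q'}(S_{ib})$. This vanishes for $q'<q$. The $q$th moment tensor therefore equals $q\,\kappa_q(S_{ib})$, which is Good's formula \cite{good1975}. So this term has mean $\theta_b$. Its summands are independent over blocks and tuples, and \eqref{eq:burk} gives the required bound.

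\item[(ii)] \emph{At least one $w$ factor.} Given the paths, the noise factors from different landmark classes are independent and centered. These terms are thus conditionally centered, and conditionally independent over blocks and tuples. Again \eqref{eq:burk} applies.

\item[(iii)] \emph{One $e$ factor and no $w$ factor.} By \eqref{eq:e}, the sum over $\cI$ is linear in $(Q^a_u)_u$ for one value of $a$. Its coefficients depend only on the probes. The coefficient of $Q^a_u$ has $L^4$ norm at most $C(\sum_{b\in\cI}v^b_u+\#\cI\,\sqrt L/m)$. The squares of these norms sum to at most $C(\#\cI+(\#\cI)^2L/m)\le C\,\#\cI$. Now apply \eqref{eq:burk} in $u$.

\item[(iv)] \emph{At least two $e$ factors and no $w$ factor.} By H\"older's inequality, these contribute at most $C\,\#\cI/n$. This suffices because $\#\cI\le\sqrt n$.
\end{enumerate}

This proves \eqref{eq:interval}. Every initial segment of $\{1,\dots,N\}$ is a disjoint union of dyadic intervals of distinct lengths. Hence
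\[
\Big\|\max_{b'\le N}\Big|\sum_{b\le b'}(T_b-\theta_b)\Big|\,\Big\|_4\le C\sum_{2^r\le N}\Big(\frac N{2^r}\Big)^{1/4}\Big(\frac{2^r}n\Big)^{1/2}\le C\Big(\frac Nn\Big)^{1/2}.
\]
After division by $NV_q$, this is at most $C(nN)^{-1/2}L^{q/2-1}\le CI_q^{-1/2}$.

Finally, $\theta_b/V_q$ is a weighted average of $\cM_q\kappa_q(\xi_t)$ over block $b$. The cumulant is constant on all but a bounded number of blocks. Thus $(NV_q)^{-1}\sum_{b\le xN}\theta_b=\cM_q\Psi_q(x)+O(L/m)$ uniformly in $x$. \qed

\subsection{Part (a) under (S2)}

Here $\cM_q=1$. Put $\mu(t)=\EE X(t)$. This is bounded away from zero, and $|\nabla\mu|\le C/m$. Given the paths, $\hat\mu_b^2$ has variance at most $C/(n^2\rho)\le C/n$. Its conditional mean is a bounded $U$-statistic of the paths in the spare class. Since $N\le\sqrt n$, it follows that
\[
\|\hat\mu_b^2-\mu(bL)^2\|_2\le C(n^{-1/2}+N^{-1})\le C/N .
\]
Hence $\max_b|\hat\mu_b-\mu(bL)|=O_\PP(N^{-1/2})$. As $\Psi_1(x)=\mu(\lfloor xm\rfloor)-\mu(0)$, this settles the case $q=1$.

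Let $q\ge2$. Formula \eqref{eq:frame} now holds with $\mu(t)$ in place of $M_a$, so the terms $e$ and $w$ are as before. We apply \eqref{eq:leibniz} with $\mu$ in place of $X_i$. It shows that the leading part $M_aS_{ib}$ is replaced by
\[
\delta^{-1}\sum_tv^b_t\,\nabla[\mu X_i](t)=c_b+\sum_u\beta'_{bu}(\xi_{iu}-\EE\xi_u),\qquad \beta'_{bu}=\mu(bL)\,v^b_u+O(\sqrt L/m),
\]
with nonrandom $c_b$ and $\beta'_{bu}$. The constant $c_b$ cancels in \eqref{eq:Tb}, and the rest has bounded moments. Only term (i) needs a new argument.

By Good's formula, its mean is
\[
\sum_u(\beta'_{bu})^q\kappa_q(\xi_u)=\mu(bL)^q\,\theta_b+O(V_q/N).
\]
For each tuple, term (i) is a function of the innovations in block $b$, plus a remainder of $L^4$ norm at most $CN^{-1/2}$. The first part is treated as before. The centered remainders are independent over tuples, so they contribute at most $C\,\#\cI\,(nN)^{-1/2}\le C(\#\cI/n)^{1/2}$.

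Thus \eqref{eq:interval} holds with $\theta_b$ replaced by this mean. The same proof applies when the summands carry bounded nonrandom weights. Condition on the spare class, which is independent of the $T_b$, and use the weights $\hat\mu_b^{-q}$. These are bounded with probability tending to one. The last two paragraphs of Section~\ref{sec:parta} then give the error $O_\PP(I_q^{-1/2}+N^{-1/2})$. \qed

\subsection{Part (b)}

Now $U^a_{it}=M_a\xi_{it}+e^a_{it}+w^a_{it}$, where $e^a_{it}=\sum_uQ^a_u\beta_{itu}$ and $|\beta_{itu}|\le C(\mathbf 1_{\{u=t\}}+1/m)$. The triangle inequality gives $\|e^a_{it}\|_p\le C_pn^{-1/2}$, with no independence over time. Bernstein's inequality gives $\|w^a_{it}\|_p\le C_ps^{-1/2}$.

Expand $T_t$ as before. By Good's formula and independence over tuples, the terms without a $w$ factor add up to $\cM_q\kappa_q(\xi_t)$, with an error of $L^2$ norm at most $Cn^{-1/2}$ for each $t$. Together these errors contribute $O_\PP(n^{-1/2})$, uniformly in $x$.

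The terms with a $w$ factor are centered given the paths, and have $L^2$ norm at most $Cs^{-q/2}n^{-1/2}$. They are conditionally independent along each residue class of $t$ modulo $k+1$. Doob's inequality on each class bounds their largest partial sum by $O_\PP(s^{-q/2}(m/n)^{1/2})$. Dividing by $m$ gives $O_\PP((I_q^{\mathrm{dep}})^{-1/2})$. The omitted times $t<k$ contribute $O(1/m)$. \qed

\section{Proofs of the threshold theorems}

\subsection{Proof of Corollary~\ref{cor:localize}}

The rates in Theorem~\ref{thm:estimation} are nondecreasing in $q$, and $1/m\le\epsilon_n\to0$. If $x$ is farther than $h$ from $\mathcal C$, the second difference of each $\Psi_q$ with $q\le J$ is $O(1/m)$. The estimated second differences are then $O_\PP(\epsilon_n)$, uniformly in such $x$. At a changepoint from $F$ to $G$ of depth $q\le J$, the estimated second difference is
\[
h\,\cM_q\big(\kappa_q(G)-\kappa_q(F)\big)+O_\PP(\epsilon_n).
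\]
Its norm is at least a constant multiple of $\epsilon_n^{1/2}$, with probability tending to one. The threshold $\epsilon_n^{3/4}$ separates the two cases. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

If $I_j\to\infty$, apply Corollary~\ref{cor:localize} with $J=j$. Reject when $\hat{\mathcal C}$ is nonempty, and estimate $t^*$ by $\inf\hat{\mathcal C}$.

Otherwise, pass to a subsequence on which $I_j$ is bounded. Since $I_1\ge I_2\asymp nm/L\to\infty$, we have $j\ge3$. So $F$ and $G$ have the same mean and covariance. Also $L\to\infty$, and hence $nmL^{-j}\to0$. Apply Theorem~\ref{thm:invariance} with $R=j$ and $B=m$. It shows that any two assignments of the laws $F$ and $G$ to the times $1,\dots,m$ give network laws at total variation distance at most $1-c+o(1)$, for some $c>0$. Comparing a changepoint with no changepoint rules out detection. Comparing two locations rules out localization. \qed

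\subsection{Proof of Theorem~\ref{thm:dependent}}

Part (a) follows from Corollary~\ref{cor:localize}. For part (b), we use Prouhet's construction \cite{wright1959} to build innovations that cancel within groups of $3^k$ consecutive times.

Let $c(a)=2$ if $a\equiv0\pmod3$, and $c(a)=-1$ otherwise. Let $\mathrm{ds}(u)$ be the sum of the ternary digits of $u$. For every integer $\iota$,
\[
\sum_{u=0}^{3^k-1}c(\mathrm{ds}(u)+\iota)\,z^u=\sum_{\omega^3=1,\ \omega\ne1}\omega^\iota\prod_{r=0}^{k-1}\big(1+\omega z^{3^r}+\omega^2z^{2\cdot3^r}\big).
\]
The right side vanishes to order at least $k$ at $z=1$. The sequence $c(\mathrm{ds}(u)+\iota)$ is therefore orthogonal to all polynomials in $u$ of degree less than $k$.

Fix an interior point $x_0$ of $\Xi$ and a small nonzero vector $x_1$. For each group independently, draw $\iota$ uniformly from $\{0,1,2\}$. Independently of $\iota$, draw $\vartheta$ from the $\mathrm{Binomial}(j,1/2)$ law, conditioned to be even before the change and odd after it. Let the innovation at position $u$ of the group be
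\[
x_0+\vartheta\,c(\mathrm{ds}(u)+\iota)\,x_1 .
\]
We take $\tau$ to be a multiple of $3^k$, and we truncate the last group at $m$. In the model without a change, $\vartheta$ is always even.

Each innovation has the law of $x_0+\vartheta c(\iota)x_1$, and $\EE c(\iota)^j=(2^j+2(-1)^j)/3\ne0$ for $j\ge2$. The changepoint therefore has depth exactly $j$. For $u\le t$, the weight $g_k(t-u)$ is a polynomial of degree $k-1$ in $u$. So the randomness of a group has no effect on the positions after that group.

Apply Lemma~\ref{lem:halfedge}. Given the open pairs and the starting points, the data are independent over both vertices and groups. Consider one vertex and one group, with $D$ open pairs, and put $\eps=\delta\sqrt D$. After known terms are subtracted, the data have density $\EE\,\Pi(\cdot-\vartheta y_\iota)$. Here $\Pi=\pi_0^{\otimes D}$, and $y_0,y_1,y_2$ are nonrandom vectors of norm at most $C\eps$.

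Suppose that $\eps\le1$, and expand this density in the shift to order $2j+1$. By Lemma~\ref{lem:product}, it is within $C\eps^{2j+2}$ in $L^1$ of $(1+\Delta)\Pi$, where
\[
\Delta\,\Pi=\sum_{r=1}^{2j+1}\frac{\EE\vartheta^r}{r!}\ \EE(-\partial_{y_\iota})^r\Pi,\qquad \|\Delta\|_{L^p(\Pi)}\le C_p\eps .
\]
The terms with $r<j$ are the same for even and odd $\vartheta$. The two versions of $\Delta$ thus differ by at most $C\eps^j$ in $L^2(\Pi)$. By Lemma~\ref{lem:positive}, after changes of at most $C\eps^{2j+2}$ in total variation, the two laws are at squared Hellinger distance at most $C\eps^{2j}$.

Pass to a subsequence on which $nm\,s^j$ is bounded. Then $s=\delta^2n\rho\to0$. The count $D$ is binomial with mean at most $3^kn\rho$, and $n\rho\ge1$, so $\EE\eps^{2p}\le C_ps^p$. We sum over all vertices and groups and use Markov's inequality. For large $n$, with probability at least $1/2$,
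\[
\sum\eps^{2j}\le C\qquad\text{and}\qquad \sum\eps^{2j+2}\le\sqrt s .
\]
On this event every $\eps$ is small, and \eqref{eq:tensor} bounds the conditional total variation distance by $1-c+o(1)$. This holds for any two assignments of parities to the groups. The corresponding network laws are then at distance at most $1-c/2+o(1)$, which rules out both detection and localization. \qed

\section{Proofs of Lemma~\ref{lem:mirror} and Corollaries~\ref{cor:lazy} and~\ref{cor:complete}}

\begin{proof}[Proof of Lemma~\ref{lem:mirror}]
The matrix $\mathcal D$ is determined by the matrices $\EE X(t)X(t')^\top$. These involve only the first two moments of the innovations, which proves the first claim.

If $d=1$, all points of $K$ have the same sign, so $\mathcal D_{tt'}^2=\EE(X(t)-X(t'))^2$. By polarization, $\mathcal D$ determines $\EE(X(t)-X(0))(X(t')-X(0))$. Taking differences, it determines every $\EE\xi_u\xi_{u'}$. Suppose that $\mathcal D$ is not altered. Taking $u\ne u'$ shows that the means satisfy $\mu_G^2=\mu_F\mu_G=\mu_F^2$, so $\mu_F=\mu_G$. Taking $u=u'$ shows that the second moments agree. The depth is therefore at least three.
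\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lazy}]
The law $F^\flat$ is supported in $[0,a]$ and has the same first two moments as $F$. The same holds for $G^\flat$ and $G$. Apply Theorem~\ref{thm:invariance} with $j=3$, $R=2$ and $B=m$, and note that $nmL^{-2}\asymp n^2\rho/m\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
We always have $I_1,I_2\to\infty$, and $I_j\le I_3$ for $j\ge3$. Both parts now follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:mirror}.
\end{proof}

\end{document}
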